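\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{diag}}
\def\QPCR{{\bf QPC(R)}}
\def\NEXP{{\bf NEXP}}
\def\vy{\vec{y}}

\begin{document}

\begin{center}
{\large\bf A Gap Theorem for the Relativized Propositional Calculus}\\
Working paper, January 2027
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Cook [9] proved that satisfiability in the quantified relativized
propositional calculus is complete for \NEXP. His reduction, found with
Rackoff, has output of linear length. From this he derived an unconditional
lower bound: no proof system gives every valid formula $A$ a proof of length
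$2^{o(|A|)}$.

When the machine rejects, that reduction promises only that each structure
falsifies {\em some} instance of a universal formula. We show that, still in
linear length, the formula can be the universal closure of one clause with
three literals, and each structure can be made to falsify a fraction
$1/8-\eps$ of its instances. The constant $1/8$ is best possible for such
clauses. The exponential lower bound then holds for valid existential formulas
that have a constant fraction of witnesses in every structure.

In other terms, we construct a probabilistically checkable proof (PCP) for
nondeterministic time $2^n$ with $O(n)$ random bits and three queries, in
which each bit of each query address depends on only a constant number of the
random bits.

{\bf Syntax:}\\
We use the language \QPCR\ of [9], where its quantifier-free part is credited
to Ben-David and Gringauze. Formulas are made from atoms and $0,1$ by means of
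$\wedge,\vee,\neg$, quantifiers over atoms, and a symbol $R$ that may be
applied to any finite list of formulas. The length $|A|$ counts symbols, an
atom being one symbol. We write $A\lra C$ for
$(A\wedge C)\vee(\neg A\wedge\neg C)$.

A {\em $c$-local clause} is a quantifier-free formula
$$ B \;=\; (R(\vec{A}_1)\lra C_1)\vee(R(\vec{A}_2)\lra C_2)
   \vee(R(\vec{A}_3)\lra C_3) $$
in which each $C_i$, and each member of each list $\vec{A}_i$, is a formula of
length at most $c$ without $R$. We also require that the three lists have
equally many members, and that they evaluate to three distinct strings under
every assignment. These strings are the {\em addresses}.

{\bf Semantics:}\\
A structure gives truth values to the atoms and interprets $R$ as a set of
binary strings. The formula $R(\vec{A})$ is true when the values of $\vec{A}$
spell a string in this set. Quantifiers range over $\bits$.

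Let $B$ be quantifier-free, with atoms $\vy$. Its {\em value} $\val(B)$ is the
maximum, over all interpretations of $R$, of the fraction of assignments to
$\vy$ that satisfy $B$. Thus $\forall\vy\,B$ is satisfiable iff $\val(B)=1$,
and otherwise $\exists\vy\,\neg B$ is valid. Choosing $R$ at random shows that
every local clause has value at least $7/8$. For example,
$$ (R(0,0)\lra y_1)\vee(R(0,1)\lra y_2)\vee(R(1,0)\lra y_3) $$
has value exactly $7/8$.

{\bf Notation:} $[n]=\{1,\dots,n\}$. A word in $[n]^n$ can carry
$n\lfloor\log_2 n\rfloor$ bits.

{\bf Theorem 1:} For every nondeterministic Turing machine $M$ and every
$\eps>0$ there are a constant $c$ and a polynomial time map that takes each
word $x\in[n]^n$ to a $c$-local clause $B_x$ with $|B_x|\le cn$, such that
$$ \begin{array}{ll}
 \val(B_x)=1 & \mbox{if $M$ accepts $x$ within $2^n$ steps,}\\[.5ex]
 \val(B_x)\le 7/8+\eps & \mbox{otherwise.}
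 \end{array} $$

The proof occupies the two sections below.

{\bf Remark:} Restricting to words on two letters and forgetting the gap gives
Lemma 1A of [9], and with it the hardness in Theorem 3 of [9]. We have seen
that $7/8$ cannot be lowered. The length cannot be $o(n)$ for every $M$, by
the nondeterministic time hierarchy, because satisfiability of $A$ is in
nondeterministic time $2^{O(|A|)}$. With two disjuncts in place of three,
satisfiability of $\forall\vy\,B$ is a succinct 2SAT problem, and so is in
{\bf PSPACE}.

The closest earlier results are these. Jahanjou, Miles and Viola [14] generate
the clauses of a 3CNF with constant locality, but without a gap. Ben-Sasson and
Viola [7] give a PCP whose addresses are projections of the random bits, but it
makes $n^{O(1)}$ queries, so a single clause gets only an inverse polynomial
gap. Both papers use $n+O(\log n)$ index or random bits, which is better than
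our $O(n)$. The constant-query PCPs for exponential time that descend from
[3], [2] and [1] (see [5], [17]) compute their addresses by general polynomial
time algorithms. One cannot turn them into short formulas by naming the
intermediate results with new universal atoms. Only an exponentially small
fraction of the assignments to those atoms is consistent, so the gap would be
lost. We know of no earlier construction in which the locality, the number of
queries and the gap are all constant.

{\bf Theorem 2:} For every $\eps>0$ there are a constant $c$ and a polynomial
time map that takes each \QPCR\ formula $A$ to a $c$-local clause $B$ with
$|B|\le c|A|$, such that $\val(B)=1$ if $A$ is satisfiable, and
$\val(B)\le 7/8+\eps$ if it is not.

{\bf Proof:} A machine can guess the free atoms and the restriction of $R$ to
strings of length at most $|A|$, and evaluate $A$, in time $2^{O(|A|)}$. Let
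$n$ be a large enough constant multiple of $|A|$. After renaming atoms and
padding, $A$ is a word in $[n]^n$, and the machine takes at most $2^n$ steps.
Apply Theorem 1. $\Box$

By a {\em proof system} we mean a polynomial time predicate $V(A,P)$ that holds
only when $A$ is valid. In a system {\em with advice} (compare [10]) the
predicate is $V(A,P,w_{|A|})$, for a fixed sequence of bit strings
$w_1,w_2,\dots$.

{\bf Corollary:} For every $\eps>0$ there is a constant $c$ with the following
property. For every proof system, even one with $o(|A|\log|A|)$ bits of advice,
there is $\delta>0$ such that for all large $n$ there is a valid formula
$A=\exists\vy\,\neg B$ with $n\le|A|\le cn$, where $B$ is a $c$-local clause,
$\val(B)\le 7/8+\eps$, and $A$ has no proof of at most $2^{\delta n}$ bits.

{\bf Proof of the Corollary:} We diagonalize as in [9]. Let $M$ be a universal
machine that reads $x$ as a padded pair, consisting of a program $M_1$ and a
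bit string $w$, and simulates $M_1$ on $x$. It accepts only if $M_1$ does. For
each $M_1$ and all large $n$, it accepts within $2^n$ steps whenever $M_1$
accepts within $2^{n/4}$ steps.

Take $B_x$ from Theorem 1 and put $A_x=\exists\vy\,\neg B_x$. We may assume
that $|A_x|$ is a function $\ell(n)$ of $n$ alone, with $n\le\ell(n)=O(n)$. For
this, append zeros to the three lists, add vacuous quantifiers, and write each
$C_i$ and each list member as a full decision tree of one fixed depth.

Let $M_1$, on input $x$, extract $w$, compute $A_x$, guess $P$ of at most
$2^{\delta n}$ bits, and accept iff $V(A_x,P,w)$. For a small rational
$\delta>0$ and large $n$ this takes at most $2^{n/4}$ steps. For large $n$ the
pair $(M_1,w_{\ell(n)})$ fits into a word $x\in[n]^n$. If $A_x$ had a proof of
at most $2^{\delta n}$ bits, then $M$ would accept $x$ within $2^n$ steps. Then
$\val(B_x)=1$, and the system would prove an invalid formula. So there is no
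such proof. Hence $M$ does not accept $x$, and $\val(B_x)\le 7/8+\eps$. Taking
$\eps<1/8$, as we may, makes $A_x$ valid. $\Box$

{\bf Remark:} The same argument applies to a conjunction of constantly many
copies of $B_x$ on disjoint atoms. So every proof system needs
$2^{\Omega(|A|)}$ bits on some existential formulas $A$ for which, whatever $R$
is, a random assignment is a witness with probability $0.99$. By contrast,
ordinary unsatisfiable CNFs have refutations of size subexponential in their
length [19].

\begin{center}
{\large\bf Local Verifiers}
\end{center}

{\bf Notation:} Constants, including those hidden in $O(\cdot)$, do not depend
on $n$ or $x$. Constructions need only work for large $n$. The {\em distance}
between two functions is the fraction of points where they differ. A map
between bit strings is {\em local} if each output bit depends on $O(1)$ input
bits. We present it as a list of formulas of length $O(1)$.

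{\bf Definition 1:} A {\em task} is a nondeterministic machine $N$ that runs in
time $2^{O(n)}$ on inputs $(x,u)$, where $x\in[n]^n$ and $u:\bits^n\ra\bits$ is
given as a truth table. We write $N(x)$ for the set of $u$ such that $N$
accepts $(x,u)$.

{\bf Definition 2:} A {\em verifier} has a uniformly random bit string $z$,
called the {\em seed}, and a fixed number of {\em tables}. A table maps
addresses of a given bit length to entries of a given bit length. The verifier
makes a fixed number of {\em probes}, each of a fixed kind. A probe returns
$T(\lambda z)$ for a table $T$, or $u(\lambda z)$, or the bit of $z$ in a given
position. Here each $\lambda$ is a local map. The seed is {\em accepted} if the
probed values satisfy the verifier's {\em predicate}.

All lengths are computable from $n$, and the maps and positions from $x$, in
time $n^{O(1)}$. The predicate is decided in time $n^{O(1)}$ from $n$ and the
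probed values alone; it is given neither $x$ nor $z$. The {\em size} is the
largest of the seed length and the address lengths. The {\em width} is the
largest entry length.

It is a {\em $\delta$-verifier} for $N$ if for some constant $\eps_0>0$ the
following hold.

(a) If $u\in N(x)$, then for some tables every seed is accepted.

(b) If no member of $N(x)$ is at distance less than $\delta$ from $u$, then for
all tables at least a fraction $\eps_0$ of the seeds is rejected.

{\bf Theorem 3:} For every $\delta>0$, every task has a $\delta$-verifier of
size $O(n)$ and width 1.

We build a verifier of linear size (Lemma 3) and one of width 1 (Lemma 4), and
compose them. This plan is that of [2] and [1], in the form for proofs of
proximity given in [4] and [11]. The classical algebraic verifier violates
Definition 2 in two ways. It computes points $a+\tau b$ for a random field
element $\tau$, and its predicate reads the input and the seed. Lemma 1 removes
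the first obstacle, and tests T1 and T2 below remove the second. The idea of
using expanding generators of a group as local maps is taken from Viola and
Wigderson [20].

We need three published results. The constants in them are absolute.

{\bf Fact 1} (linearity test [8]): If $f:\FF_2^a\ra\FF_2^b$ and
$f(p+p')\ne f(p)+f(p')$ for at most a fraction $\eta$ of the pairs $p,p'$, then
$f$ is within distance $O(\eta)$ of a linear map.

{\bf Fact 2} (low degree test [1]): There is a constant $c_0$ such that the
following holds for $m,d\ge1$ and every finite field $F$ with
$|F|\ge(md+1)^{c_0}$. Let $f:F^m\ra F$, and for $a,b\in F^m$ let $\ell_{a,b}$
be a univariate polynomial of degree at most $d$. If
$\Pr_{a,b,\tau}[\ell_{a,b}(\tau)\ne f(a+\tau b)]\le\eta$, then $f$ is within
distance $O(\eta)$ of a polynomial of total degree at most $d$.

Let $\Gamma=SL_3(\FF_2[t])$. Let $\Sigma$ consist of the twelve matrices
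obtained from the identity by putting $1$ or $t$ in one off-diagonal position.
Their iterated commutators and products give all elementary matrices, so
$\Sigma$ generates $\Gamma$.

{\bf Fact 3} (Kazhdan [15]; also Theorem 1.1 of [12]): $\Gamma$ has property
(T). That is, there is $\kappa>0$ such that
$\max_{\gamma\in\Sigma}\|\gamma\xi-\xi\|\ge\kappa\|\xi\|$ for every vector
$\xi$ in a unitary representation of $\Gamma$ without nonzero invariant
vectors.

In an arbitrary unitary representation, apply this to the component of $\xi$
orthogonal to the invariant vectors. We get
\begin{equation}\label{kazhdan}
 \|\gamma'\xi-\xi\|\le\frac{2}{\kappa}\max_{\gamma\in\Sigma}\|\gamma\xi-\xi\|
 \qquad\mbox{for every }\gamma'\in\Gamma .
\end{equation}

Now let $F=\FF_2[t]/(\chi)$ with $\chi$ irreducible, and write elements of $F$
as strings of coefficients. Matrices in $\Gamma$ act over $F$ by reduction
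modulo $\chi$. A {\em polynomial map} is a tuple of polynomials, and its degree
is the largest of their total degrees. Two distinct maps of degree at most $d$
agree on at most a fraction $d/|F|$ of the points.

{\bf Definition 3:} Let $f:F^m\ra F^K$ and $a\in F^m$. Let $E$ assign to each
matrix $b\in F^{m\times3}$ a polynomial map $E[b]:F^3\ra F^K$ of degree at most
$d$. The {\em frame test} for $(f,a,E)$ picks $b$ at random and checks that
$$ E[b](e_1)=f(a+be_1),\qquad
   E[b\gamma]=E[b]\circ\gamma\ \mbox{ for all }\gamma\in\Sigma , $$
where $e_1$ is the first unit column vector.

If $f$ is a polynomial map of degree at most $d$, then $E[b](v)=f(a+bv)$ always
passes. Each bit of a product $t\alpha$ in $F$ depends on at most two bits of
$\alpha$. Hence $a+be_1$ and the twelve matrices $b\gamma$ are local functions
of $(a,b)$.

{\bf Lemma 1:} If the frame test for $(f,a,E)$ fails with probability $\eta$,
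then for every nonzero $\tau\in F$,
$$ \Pr_b\big[E[b](\tau e_1)\ne f(a+\tau be_1)\big]\le(1+4/\kappa^2)\,\eta . $$

{\bf Proof:} Consider the finite set of pairs $(b,P)$, where
$b\in F^{m\times3}$ and $P:F^3\ra F^K$ has degree at most $d$. The group
$\Gamma$ acts on it on the right by $(b,P)\gamma=(b\gamma,P\circ\gamma)$, and
so acts unitarily on its complex functions. Let $\xi$ be the indicator function
of the graph of $E$, scaled to norm 1. Then
$$ \|\gamma\xi-\xi\|^2=2\Pr_b\big[E[b\gamma]\ne E[b]\circ\gamma\big]. $$
By (\ref{kazhdan}), this probability is at most $4\eta/\kappa^2$ for every
$\gamma\in\Gamma$.

Elementary matrices over $F$ lift to $\Gamma$, so $\Gamma$ maps onto $SL_3(F)$.
Choose $\gamma$ that reduces to $\diag(\tau,\tau^{-1},1)$, and consider
$$ E[b](\tau e_1)=E[b\gamma](e_1)=f(a+b\gamma e_1)=f(a+\tau be_1). $$
The first equality fails with probability at most $4\eta/\kappa^2$. The second
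fails with probability at most $\eta$, since $b\gamma$ is uniform. $\Box$

{\bf Lemma 2:} Suppose $|F|\ge\max((md+1)^{c_0},8d)$. The following hold with
absolute constants.

(a) Suppose a table $E_a$ is given for each $a\in F^m$, and the frame test for
$(f,a,E_a)$ fails with probability at most $\eta$ when $a$ is random. Then $f$
is within distance $O(\eta+1/|F|)$ of a polynomial map of degree at most $d$.

(b) Suppose $f$ is within distance $\theta$ of a polynomial map $P$ of degree
at most $d$. If $a$ is any point and the frame test for $(f,a,E)$ fails with
probability $\eta$, then $\Pr_b[E[b](0)\ne P(a)]=O(\eta+\theta)$.

{\bf Proof:} (a) Averaging Lemma 1 over $a$, and allowing for $\tau=0$, gives
$$ \Pr_{a,b,\tau}\big[E_a[b](\tau e_1)\ne f(a+\tau be_1)\big]=O(\eta+1/|F|). $$
Fix the last two columns of $b$ so that this bound still holds. By Fact 2, for
each $v\in F^K$ the function $v\cdot f$ is within distance
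$\theta=O(\eta+1/|F|)$ of a polynomial $P_v$ of degree at most $d$. We may
assume $\theta<1/4$, as otherwise there is nothing to prove.

For $\alpha\in F$, the polynomials $P_{v+\alpha v'}$ and $P_v+\alpha P_{v'}$
agree on more than a quarter of the points, so they are equal. Thus
$P_v=v\cdot P$ for a single polynomial map $P$ of degree at most $d$. At each
point where $f\ne P$, at least half of the $v$ give $v\cdot f\ne v\cdot P$. So
$f$ is within distance $2\theta$ of $P$.

(b) For $\tau\ne0$ the point $a+\tau be_1$ is uniform. By Lemma 1, the equation
$E[b](\tau e_1)=P(a+\tau be_1)$ fails with probability $O(\eta+\theta)$ over
$b$ and nonzero $\tau$. If its two sides are distinct polynomial maps of
$\tau$, it fails for at least half of the nonzero $\tau$. Hence the two sides
are identical for all but a fraction $O(\eta+\theta)$ of the $b$. Put $\tau=0$.
$\Box$

{\bf Lemma 3:} For every $\delta>0$, every task $N$ has a $\delta$-verifier of
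size $O(n)$ and width $n^{O(1)}$.

{\bf Proof:} We first express membership in $N(x)$ by a polynomial identity,
using the arithmetization of [3] and the vanishing criterion of [6].

{\bf The tableau:} Make $N$ a one-tape machine, which keeps its time
$2^{O(n)}$. Take the usual Cook--Levin conditions, with one variable for each
triple (time, cell, symbol). Add a variable for each bit of $u$, with
conditions copying it into the first row. Each condition involves at most a
constant number $r$ of variables. Name the variables by strings in $\bits^k$,
where $k=O(n)$, so that $a0^{k-n}$ names $u(a)$.

Whether given names belong to a condition is expressed by equalities, successor
relations and comparisons with constants. The word $x$ enters through an
explicit list of $n^{O(1)}$ cells. So in time $n^{O(1)}$ we can write a
propositional formula $\varphi_x$ with the following property: $u\in N(x)$ iff
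there is $w:\bits^k\ra\bits$ such that $w(a0^{k-n})=u(a)$ for all $a$, and
$$ \varphi_x(\alpha_1,\dots,\alpha_r,w(\alpha_1),\dots,w(\alpha_r))
   \quad\mbox{holds for all }\alpha_1,\dots,\alpha_r\in\bits^k . $$

{\bf The field:} Let $h=\lceil\log_2n\rceil$. Pad the names so that $k\ge2n$
and $k=mh$ for an integer $m$. Let $\Lambda\ge2$ be a polynomial in $n$ that
bounds $|\varphi_x|$. Put $m'=rm$ and $d=\Lambda m2^h$. Let $s$ be least with
$$ 2^s\ge\max((m'd+1)^{c_0},\,8\Lambda d). $$
Then $h\le s=O(\log n)$. Let $\chi$ be the first irreducible polynomial of
degree $s$; it can be found by search. Since $m'=O(n/\log n)$, a point of
$F^{m'}$ has $\nu=m's=O(n)$ bits. Also $\nu\ge2n$.

Let $H\subseteq F$ consist of the elements of degree less than $h$ in $t$, and
identify $\bits^k$ with $H^m$. Write $\iota a\in H^m$ for the point
$a0^{k-n}$. The map $\iota$ is local.

{\bf The identity:} Write $p\in F^{m'}$ as $(p_1,\dots,p_r)$ with
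$p_i\in F^m$. Each bit of an element of $H$ is given by a univariate polynomial
of degree less than $2^h$. Substitute these polynomials for the bits of the
names in $\neg\varphi_x$, eliminate $\vee$, and replace $\neg A$ by $1+A$ and
$\wedge$ by product. This gives an arithmetic formula
$\Phi_x(p,\beta_1,\dots,\beta_r)$. On $H^{m'}\times\bits^r$ it vanishes exactly
where $\varphi_x$ holds. Let $\Psi_x$ be the column
$(\Phi_x,\ \beta_1^2+\beta_1)$. Let $Z(p)$ be the column obtained by applying
$\zeta\mapsto\prod_{\alpha\in H}(\zeta-\alpha)$ to each of the $m'$ coordinates
of $p$. Consider
\begin{equation}\label{identity}
 \Psi_x(p,P(p_1),\dots,P(p_r))=Q(p)Z(p),
\end{equation}
where $P:F^m\ra F$ and $Q:F^{m'}\ra F^{2\times m'}$ have degree at most $d$.
Both sides have degree at most $\Lambda d$.

If $u\in N(x)$, let $P$ interpolate $w$ on $H^m$, with degree at most $m2^h$.
The left side of (\ref{identity}) then has degree at most $d$ and vanishes on
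$H^{m'}$. Divide it by the entries of $Z$ in turn. The remainder has degree
less than $|H|$ in each variable and vanishes on $H^{m'}$, so it is zero. The
quotients give $Q$. Conversely, if (\ref{identity}) holds identically, then $P$
is Boolean on $H^m$ and satisfies the tableau conditions there. So the function
$a\mapsto P(\iota a)$ belongs to $N(x)$.

{\bf The verifier:} Let $\sigma$ be the cyclic left shift of the $\nu$ bits of
a point of $F^{m'}$. We code $x$ by a permutation $\pi_x$ of these bit
positions. For $i=1,\dots,n$ in turn, $\pi_x(i)$ is the $x_i$-th smallest
unused position; the remaining values are in increasing order. Distinct words
give distinct $\FF_2$-linear maps $\pi_x$.

The tables are listed below, with their intended contents. An entry of the
wrong form is read as a fixed default value.
$$ \begin{array}{lll}
 \mbox{table} & \mbox{address} & \mbox{intended entry}\\ \hline
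 Y & \mbox{the empty string} & x\\
 X & p\in F^{m'} & p\\
 f & a\in F^m & P(a)\\
 g & p\in F^{m'} & Q(p)\\
 E^1 & a\in F^m,\ b\in F^{m\times3} & v\mapsto P(a+bv)\\
 E^2 & a\in F^{m'},\ b\in F^{m'\times3} & v\mapsto Q(a+bv)\\
 E^3 & a\in\bits^n,\ b\in F^{m\times3} & v\mapsto P(\iota a+bv)
 \end{array} $$
Entries of the last three tables are polynomial maps of degree at most $d$ in
three variables, given by their coefficients. The seed consists of
$p,p'\in F^{m'}$ and one address $(a,b)$ for each of these three tables. The
predicate is the conjunction of the following tests.

T1) $X(p+p')=X(p)+X(p')$, and $X(\sigma p)=\sigma X(p)$, and the first bit of
$X(p)$ equals the first bit of $p$.

T2) $X(\pi_xp)=\pi_YX(p)$.

T3) The frame tests for $(f,a,E^1_a)$ and for $(g,a,E^2_a)$.

T4) $\Psi_Y(X(p),f(p_1),\dots,f(p_r))=g(p)\,Z(X(p))$.

T5) The frame test for $(f,\iota a,E^3_a)$, and $E^3_a[b](0)=u(a)$.

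There are constantly many probes, and all address maps are local. The predicate
reads just one bit of the seed. It does not use $x$, which occurs only in the
address $\pi_xp$. The size is $O(n)$, and the width and running times are
$n^{O(1)}$. If $u\in N(x)$, the intended tables pass at every seed.

{\bf Soundness:} Suppose some tables are rejected with probability at most
$\eta$, and put $\eta'=\eta+1/|F|$. We show that if $\eta'$ is below a suitable
constant, then $u$ is within distance $O(\eta')$ of a member of $N(x)$. This
proves condition (b), since $|F|\ge n$.

By T1 and Fact 1, $X$ is within distance $O(\eta)$ of an $\FF_2$-linear map
$X_0$. Distinct linear maps differ on at least half of the points. So T1 also
shows that $X_0\sigma=\sigma X_0$ and that $X_0$ preserves the first bit. Every
bit can be moved to the first position by a power of $\sigma$, so $X_0$ is the
identity. Now T2 gives $\pi_xp=\pi_Yp$ for all but a fraction $O(\eta)$ of the
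$p$. Hence $\pi_x=\pi_Y$, and $Y=x$.

By T3 and Lemma 2(a), $f$ and $g$ are within distance $O(\eta')$ of polynomial
maps $P$ and $Q$ of degree at most $d$. The points $p,p_1,\dots,p_r$ are each
uniform. So T4 shows that (\ref{identity}) holds at all but a fraction
$O(\eta')$ of the points. Since $\Lambda d/|F|\le1/8$, it holds identically,
and $a\mapsto P(\iota a)$ belongs to $N(x)$. Finally apply Lemma 2(b) at each
point $\iota a$ and average over $a$. With T5 this gives
$\Pr_a[u(a)\ne P(\iota a)]=O(\eta')$. $\Box$

{\bf Lemma 4:} For every $\delta>0$, every task has a $\delta$-verifier of size
$n^{O(1)}$ and width 1.

{\bf Proof:} We apply the Hadamard code test of [1] to the verifier $V$ of
Lemma 3. Bounded fan-out will make this test local.

Compute the predicate of $V$ by a circuit over $\FF_2$ with $K=n^{O(1)}$ nodes
and fan-out at most 2. Its inputs are the probed bits. One gate is the constant
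1, and the others are copy gates and binary sums and products. Give node $j$ a
variable $\xi_j$. Write one equation for each gate, and one saying that the
output is 1. Using $\xi_j^2=\xi_j$, put equation $e$ in the form
$\xi^TW_e\xi=\beta_e$. Each matrix position is nonzero in $O(1)$ of the $W_e$,
and only two of the $\beta_e$ are nonzero.

Replace each table $T$ by a table $\hat T(\alpha,v)$, intended to hold the
inner product $T(\alpha)\cdot v$. Add a table $\Pi(z,S)$, where
$S\in\FF_2^{K\times K}$. It is intended to hold $\xi^TS\xi$, where $\xi$ lists
the node values at the seed $z$. The new seed consists of $z$, matrices
$S_0,S_1$, vectors $v,v'\in\FF_2^K$, and a bit $\rho_e$ for each equation.
Write $\Pi^*(S)$ for $\Pi(z,S+S_0)+\Pi(z,S_0)$. The tests are these.

H1) $\Pi(z,S_0+S_1)=\Pi(z,S_0)+\Pi(z,S_1)$.

H2) $\Pi^*(\diag v)\,\Pi^*(\diag v')=\Pi^*(v\,v'^{T})$.

H3) $\Pi^*(\sum_e\rho_eW_e)=\sum_e\rho_e\beta_e$.

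H4) For each table probe $T(\lambda z)$ of $V$, with set of input nodes $I$,
check $\Pi^*(\diag\bar v_I)=\hat T(\lambda z,v_I)$. Here $v_I$ is the
restriction of $v$ to $I$, and $\bar v_I$ is $v_I$ extended by zeros. For each
probe of $u$ or of $z$, with input node $j$, check that $\Pi^*(\diag e_j)$ is
the probed bit, where $e_j$ is the $j$-th unit vector.

All address maps are local, and the right side of H3 needs only two seed bits.
The size is $n^{O(1)}$. If $u\in N(x)$, the intended tables always pass.

For soundness, take arbitrary new tables. Decode $T(\alpha)$ as a vector whose
linear function is nearest to $\hat T(\alpha,\cdot)$. Fix $z$, and suppose the
tests fail at $z$ with probability at most a small constant $\eta$. By Fact 1,
$\Pi(z,\cdot)$ is within distance $O(\eta)$ of a linear function
$S\mapsto\sum_{i,j}\Xi_{ij}S_{ij}$. Each use of $\Pi^*$ returns the value of
this function with probability $1-O(\eta)$, since its argument is independent
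of $S_0$. Let $\xi$ be the diagonal of $\Xi$.

A nonzero bilinear form over $\FF_2$ is nonzero with probability at least
$1/4$, so H2 forces $\Xi=\xi\xi^T$. A nonzero linear form is nonzero with
probability $1/2$, so H3 forces $\xi$ to satisfy every equation. By H4,
$\hat T(\lambda z,\cdot)$ is at distance less than $1/4$ from the linear
function given by $\xi_I$. Hence $T(\lambda z)=\xi_I$. The other probed bits
also agree with $\xi$. Thus $V$ accepts $z$ with the decoded tables.

Consequently, if $V$ rejects a fraction $\eps_0$ of its seeds for all tables,
then the new verifier rejects with probability at least $\eps_0\eta$. $\Box$

{\bf Proof of Theorem 3:} Again let $V$ be the $\delta$-verifier of Lemma 3.
Repeat probes until their number $q$ is a power of 2. Let $L\ge n$ be a
polynomial bound on the width.

Encode an entry as follows. Take the smallest field $F'$ of characteristic 2
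with $|F'|\ge2L$. Read the bits of the entry as the coefficients of a
univariate polynomial $P$. List the inner products over $\FF_2$ of $P(\alpha)$
with $v$, for all $\alpha,v\in F'$. The codewords have length $2^\ell$ with
$\ell=O(\log n)$, and distinct entries of a table have codewords at distance at
least $1/4$. A probed bit of $u$ or of $z$ is encoded by repeating it $2^\ell$
times.

Put $n'=\ell+\log_2q$, so that $n<2^{n'}$. Let $x'\in[n']^{n'}$ be the binary
numeral of $n$, written with two of the letters. Define a task $N'$ that reads
$n$ from $x'$ and guesses $q$ probe values. It accepts $(x',u')$ if these
values satisfy the predicate of $V$ and $u'$ is the concatenation of their
codewords. This takes time $2^{O(n')}$. By Lemma 4, $N'$ has a
$1/(8q)$-verifier $V'$ of width 1 and size $(\log n)^{O(1)}$.

The composed verifier has the seed $(z,z')$, where $z$ is a seed of $V$ and
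$z'$ is a seed of $V'$. For each table $T$ of $V$ it has a table
$\hat T(\alpha,j)$, intended to hold bit $j$ of the codeword of $T(\alpha)$.
For each table $T'$ of $V'$ it has a table $T'(z,\cdot)$ with $z$ prefixed to
the address. Define $u'_z(i,j)=\hat T(\lambda z,j)$ if probe $i$ of $V$ is
$T(\lambda z)$, and otherwise let $u'_z(i,j)$ be the bit that probe $i$
returns. We run $V'$ on $(x',u'_z)$, with seed $z'$ and tables $T'(z,\cdot)$.

When $V'$ asks for $u'_z(i,j)$, we probe all $q$ of the values $u'_z(\cdot,j)$.
We also probe the $O(1)$ bits of $z'$ on which $i$ depends, and let the
predicate select the right value. Since $j$ is a local function of $z'$, every
address map is local. The number of probes is constant, and the predicate
depends only on $n$, as $x'$ does. The width is 1, and the size is
$O(n)+(\log n)^{O(1)}=O(n)$. Condition (a) follows from (a) for $V$ and $V'$.

For (b), decode $T(\alpha)$ as an entry whose codeword is nearest to
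$\hat T(\alpha,\cdot)$. Suppose $u'_z$ is at distance less than $1/(8q)$ from a
member of $N'(x')$. Then each of its $q$ blocks is at distance less than $1/8$
from the corresponding codeword. So that member encodes the values which $V$
probes at $z$ with the decoded tables, and $V$ accepts $z$. Therefore, at every
$z$ that $V$ rejects, $V'$ rejects with probability at least its constant
$\eps_0'$. Under the hypothesis of (b), the composed verifier rejects with
probability at least $\eps_0\eps_0'$. $\Box$

\begin{center}
{\large\bf From Verifiers to Clauses}
\end{center}

{\bf Lemma 5:} For every $M$ there is $\eps_0>0$ such that Theorem 1 holds for
$M$ with $1-\eps_0$ in place of $7/8+\eps$.

{\bf Proof:} Apply Theorem 3, with any $\delta$, to the task that ignores $u$
and runs $M$ on $x$ for $2^n$ steps. Regard $u$ as one more table. If $M$
accepts, some tables pass at every seed. Otherwise $N(x)$ is empty, and all
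tables fail at a constant fraction of the seeds.

Let the table probes be $T_1(\lambda_1z),\dots,T_q(\lambda_qz)$. For each bit
string $e$ of length at most $q$, add a table $S_e(z)$ of width 1. It is
intended to say that the first $|e|$ probes return $e$. Impose the following
conditions at each $z$:
$$ \begin{array}{ll}
 S_{\emptyset}(z), & \\
 \neg S_e(z)\vee(T_i(\lambda_iz)\ne b)\vee S_{eb}(z)
   & \mbox{for }i=|e|+1\le q,\ b\in\bits,\\
 \neg S_e(z) & \mbox{for $|e|=q$, if the predicate rejects $e$ at $z$.}
 \end{array} $$
Whether the predicate rejects $e$ at $z$ depends on $O(1)$ bits of $z$. When it
does not, use the first condition in place of the last. The bits $S_e(z)$ can
be chosen to satisfy all conditions at $z$ iff $z$ is accepted.

Use $O(1)$ new seed bits to select one condition, each with probability
$\Omega(1)$. To a condition with one literal, add literals with random signs
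from two new one-entry tables. A false condition stays false with probability
$1/4$. Each condition now involves three distinct tables. Store all tables in
$R$, using distinct prefixes of one constant length, and pad the addresses with
zeros to a common length $O(n)$. Each address bit and each sign depends on
$O(1)$ seed bits. Taking the seed bits as atoms gives the required clause.

For the finitely many words with $n$ too small, use a fixed local clause of
value 1 or $7/8$, as appropriate. $\Box$

The last step is H{\aa}stad's reduction [13], with the smoothing device of Khot
[16]. We go through it to show that it preserves locality and linear length.

{\bf Fact 4} (Raz [18]): For each $\eps_1>0$ and each bound on the number of
answers there is $\rho<1$ with the following property. If a one-round game with
two provers obeys that bound and has value at most $1-\eps_1$, then its
$k$-fold parallel repetition has value at most $\rho^k$.

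{\bf Lemma 6:} For all $c$ and $\eps_0,\eps>0$ there are a constant $c'$ and a
polynomial time map from $c$-local clauses $B$ to $c'$-local clauses $B'$ with
$|B'|\le c'|B|$, such that $\val(B)=1$ implies $\val(B')=1$, and
$\val(B)\le1-\eps_0$ implies $\val(B')\le7/8+\eps$.

{\bf Proof:} In the basic game, choose an assignment $z$ to the atoms of $B$,
and choose $i\in\{1,2,3\}$ with probabilities $1/4,1/4,1/2$. The first prover
gets $z$ and answers with truth values for the three disjuncts, not all false.
The second gets the $i$-th address and answers with a value of $R$ there. They
win if the answers are consistent. The questions determine $i$, since the
addresses are distinct. If $\val(B)=1$ the provers can always win. If
$\val(B)\le1-\eps_0$ the game has value at most $1-\eps_0/4$. Take $\rho$ from
Fact 4 for this bound.

Choose constants in the following order: a power of two
$\eta\le\min(\eps,1)/2$; an integer $D$ with $(1-\eta)^{D/2}\le\eta$; a power
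of two $J\ge D^2/\eta$; and $k$ with $D\rho^k\le\eta^2$.

{\bf The repeated game:} Choose $k$ groups of $J$ independent assignments, and
mark a random one in each group. The first prover gets the list $W$ of all $kJ$
assignments, without the marks. The second gets a list $U$ that shows the marks
and the unmarked assignments, and replaces each marked assignment by an address
chosen as in the basic game.

Let $\Omega$ be the set of the $7^{kJ}$ possible answers of the first prover.
Define $\pi:\Omega\ra\Omega$ by keeping the unmarked coordinates, and replacing
each marked one by the bit it implies at the chosen address. (We identify the
bits with two of the seven basic answers.) The provers win if their answers are
$y$ and $\pi(y)$ for some $y$.

If $\val(B)=1$ they can always win. If $\val(B)\le1-\eps_0$, fixing the marks
and the unmarked assignments shows that the value is at most $\rho^k$. Each
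coordinate is marked with probability $1/J$, so for every $W$ and $y\ne y'$,
\begin{equation}\label{smooth}
 \Pr[\pi(y)=\pi(y')\mid W]\le1/J .
\end{equation}

{\bf The clause:} We store in $R$ odd functions
$\phi_U,\psi_W:\{\pm1\}^\Omega\ra\{\pm1\}$. Only the values at arguments with
first coordinate 1 are stored; the others are read by changing the sign.

Choose $W,U,\pi$ as above, and choose $f,g\in\{\pm1\}^\Omega$ uniformly. For
each $y\in\Omega$ put $\mu(y)=-1$ if $f(\pi(y))=1$. Otherwise, independently,
put $\mu(y)=-1$ with probability $\eta$ and $\mu(y)=1$ with probability
$1-\eta$. Let $g'=g\mu$. The clause says that one of $\phi_U(f)$, $\psi_W(g)$,
$\psi_W(g')$ is $-1$.

Two addresses coincide only when $g'=\pm g$. In that event we use instead a
fixed clause on three new addresses. If $g'=-g$ the old clause was true anyway,
and $g'=g$ has probability at most $(1-\eta)^{|\Omega|}\le\eta$. So this change
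raises the value by at most $\eta$.

The lists $W,U$ have $O(|B|)$ bits and, with fixed-length padding, are local
functions of the random bits. Each of $\pi,f,g,g'$ has constant size and
depends on $O(1)$ random bits. So, with the random bits as atoms, we have
described a local clause $B'$ of length $O(|B|)$. If answers $y_W,y_U$ always
win, then $\psi_W(g)=g(y_W)$ and $\phi_U(f)=f(y_U)$ show that $\val(B')=1$.

{\bf Soundness:} Suppose $\val(B)\le1-\eps_0$, and consider the clause before
the change. Given $W,U,f$, each of $g,g'$ is uniform. Since the functions are
odd, the clause is false with probability
$$ \frac18\,\EE\big[(1+\phi_U(f))(1+\psi_W(g))(1+\psi_W(g'))\big]
   =\frac18+\frac18\,\EE\big[(1+\phi_U(f))\psi_W(g)\psi_W(g')\big]. $$
Given $W$, choose $\beta\subseteq\Omega$ with probability equal to the squared
Fourier coefficient $\hat\psi_W(\beta)^2$. By oddness $\beta$ is nonempty.
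Averaging over $g$ and $\mu$ turns the last expectation into $\EE\,\Delta$,
where
$$ \Delta=\EE_f\big[(1+\phi_U(f))h(f)\big],\qquad
   h(f)=\prod_{v\in\pi(\beta)}\theta(f(v))^{|\beta\cap\pi^{-1}(v)|}, $$
with $\theta(1)=-1$ and $\theta(-1)=1-2\eta$. We have $|\Delta|\le2$ and
$\EE_f\,h^2\le(1-\eta)^{|\pi(\beta)|}$.

By (\ref{smooth}), except with probability at most $D^2/J\le\eta$, the map
$\pi$ is injective on the first $\min(|\beta|,D)$ elements of $\beta$. Suppose
that it is. If $|\beta|\ge D$, then $|\Delta|\le2(1-\eta)^{D/2}\le2\eta$. If
$|\beta|<D$, then $|\EE_f\,h|=\eta^{|\beta|}\le\eta$. As $h$ depends only on
the coordinates in $\pi(\beta)$, the Cauchy--Schwarz inequality then gives
$|\Delta|\le\eta+\sqrt\omega$, where we define
$$ \omega=\sum_{\alpha\subseteq\pi(\beta)}\hat\phi_U(\alpha)^2
   \ \mbox{ if }|\beta|<D,\qquad \omega=0\ \mbox{ otherwise.} $$
Altogether $\EE|\Delta|\le4\eta+\sqrt{\EE\,\omega}$.

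Let the first prover answer with a random element of $\beta$. Let the second
choose $\alpha$ with probability $\hat\phi_U(\alpha)^2$ and answer with a
random element of $\alpha$, which is nonempty by oddness. They win with
probability at least $\EE\,\omega/D$. Hence $\EE\,\omega\le D\rho^k\le\eta^2$,
and $\EE|\Delta|\le5\eta$. So
$$ \val(B')\le7/8+5\eta/8+\eta\le7/8+\eps. \qquad\Box $$

{\bf Proof of Theorem 1:} Apply Lemma 6 to the clause of Lemma 5. $\Box$

{\bf Work to be done:}

$\bullet$ Decide whether a constant gap and a constant number of queries are
possible when every argument of $R$ is a literal or a constant. Our frame test
needs sums of bits, and H2 needs products.

$\bullet$ For inputs of $n$ bits, reduce the number of atoms in Theorem 1 to
$n+o(n)$, as in [14] and [7], while keeping the gap and the locality constant.

{\bf References}

1. Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy,
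Proof Verification and the Hardness of Approximation Problems. J. ACM 45, 1998.

2. Sanjeev Arora and Shmuel Safra, Probabilistic Checking of Proofs: A New
Characterization of NP. J. ACM 45, 1998.

3. L\'aszl\'o Babai, Lance Fortnow, and Carsten Lund, Non-Deterministic
Exponential Time has Two-Prover Interactive Protocols. Computational
Complexity 1, 1991.

4. Eli Ben-Sasson, Oded Goldreich, Prahladh Harsha, Madhu Sudan, and Salil
Vadhan, Robust PCPs of Proximity, Shorter PCPs, and Applications to Coding.
SIAM J. Comput. 36, 2006.

5. Eli Ben-Sasson, Oded Goldreich, Prahladh Harsha, Madhu Sudan, and Salil
Vadhan, Short PCPs Verifiable in Polylogarithmic Time. CCC 2005.

6. Eli Ben-Sasson and Madhu Sudan, Short PCPs with Polylog Query Complexity.
SIAM J. Comput. 38, 2008.

7. Eli Ben-Sasson and Emanuele Viola, Short PCPs with Projection Queries.
ICALP 2014.

8. Manuel Blum, Michael Luby, and Ronitt Rubinfeld, Self-Testing/Correcting
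with Applications to Numerical Problems. JCSS 47, 1993.

9. Stephen Cook, Relativized Propositional Calculus. Working paper, arXiv,
March 2012.

10. Stephen Cook and Jan Kraj\'{\i}\v{c}ek, Consequences of the Provability of
NP $\subseteq$ P/poly. J. Symbolic Logic 72, 2007.

11. Irit Dinur and Omer Reingold, Assignment Testers: Towards a Combinatorial
Proof of the PCP Theorem. SIAM J. Comput. 36, 2006.

12. Mikhail Ershov and Andrei Jaikin-Zapirain, Property (T) for Noncommutative
Universal Lattices. Invent. Math. 179, 2010. arXiv:0809.4095.

13. Johan H{\aa}stad, Some Optimal Inapproximability Results. J. ACM 48, 2001.

14. Hamid Jahanjou, Eric Miles, and Emanuele Viola, Local Reductions.
ICALP 2015. arXiv:1311.3171.

15. David Kazhdan, Connection of the Dual Space of a Group with the Structure
of its Closed Subgroups. Funct. Anal. Appl. 1, 1967.

16. Subhash Khot, Hardness Results for Coloring 3-Colorable 3-Uniform
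Hypergraphs. FOCS 2002.

17. Thilo Mie, Short PCPPs Verifiable in Polylogarithmic Time with $O(1)$
Queries. Ann. Math. Artif. Intell. 56, 2009.

18. Ran Raz, A Parallel Repetition Theorem. SIAM J. Comput. 27, 1998.

19. Yuya Uezato and Sho Sonoda, Uniform Subexponential TC$^0$-Frege Refutations
of CNFs. arXiv:2612.06123, 2026.

20. Emanuele Viola and Avi Wigderson, Local Expanders. Computational
Complexity 27, 2018.

\end{document}
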